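# A Short Proof of Strong Discrete Approximation for Controlled Nonconvex Sweeping Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns sweeping processes with controls that translate a nonconvex set and enter a globally Lipschitzian perturbation. Cao, Mordukhovich, Nguyen, Nguyen, and Thieu proved that a feasible solution whose velocities and perturbation control have bounded variation is a strong $W^{1,2}\times W^{1,2}\times L^2$ limit of solutions to explicit finite-difference inclusions with slightly relaxed constraints. Their theorem also bounds the discrete control velocities uniformly. We derive the whole theorem, with smaller constants, from one estimate for the Euler method applied to an ordinary differential equation. The argument uses no projection step and no prox-regularity. A variant gives strong convergence, without rates or variation bounds, for every feasible solution in $W^{1,2}\times W^{1,2}\times L^2$.

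*Keywords:* sweeping processes, optimal control, discrete approximations, Euler method, bounded variation

## 1 Introduction and Problem Formulation

Moreau's *sweeping process* [13] describes a point pushed by a moving set through the normal cone to that set. Its controlled versions are often studied by the *method of discrete approximations*. The method first requires that a given feasible solution be approximated *strongly* by solutions of finite-difference inclusions. The theory of Lipschitzian differential inclusions does not supply this, since the normal cone mapping is unbounded and discontinuous. Approximation theorems for various controlled sweeping processes can be found in [1–4, 7, 8, 12].

We consider the constrained system of Cao, Mordukhovich, Nguyen, Nguyen, and Thieu [5]:

$$
\begin{cases}
-\dot x(t)\in F\big(x(t),u(t),a(t)\big),\quad u(t)\in U,\quad a(t)\in A\quad\text{a.e. }t\in[0,T],\\
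x(0)=x_0\in C+u(0),\qquad (x(T),T)\in\Xi_x\times\Xi_T .
\end{cases}\tag{1.1}
$$

Here $A\subset\mathbb R^d$, $\Xi_x\subset\mathbb R^n$, and $\Xi_T\subset[0,\infty)$ are given sets, and

$$
F(x,u,a):=N_C(x-u)-f(x,a),
$$

$$
C:=\{y\in\mathbb R^n\mid g_i(y)\ge0,\ i=1,\dots,m\},\qquad U:=\{u\in\mathbb R^n\mid \nu_i(u)\le0,\ i=1,\dots,s\}.
$$

The sign of $f$ is that of [5, (3.1)] and [6]. The opposite sign, used in [5, (1.4)], is covered by replacing $f$ with $-f$. A *feasible solution* is a quadruple $(x,u,a,T)$ satisfying (1.1) with $T>0$, $x,u\in W^{1,2}([0,T];\mathbb R^n)$, and $a\in L^2([0,T];\mathbb R^d)$.

Our subject is the strong approximation result [5, Theorem 3.1], which its authors single out as their major theorem. It assumes that $\dot x$, $\dot u$, and $a$ have bounded variation. It underlies the results of [5] on discrete minimizers and their optimality conditions, which are not reproved here. It is also quoted in [6, Theorem 5.2], with a convergence rate, and used there to obtain optimality conditions in continuous time.

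The proof in [5] defines discrete velocities by projection onto $F$ and applies a Gronwall argument to the *state* error. Separate chains of estimates then handle the perturbation control, the two velocities, and the variation of the discrete control velocity.

We treat the normal reaction along the given solution as a known forcing term, which turns the construction into the ordinary Euler method. We then apply the Gronwall argument to the *velocity* error, measured by the sum of its suprema over the mesh intervals. This one quantity controls the uniform errors, the $L^2$ errors of the velocities, the constraint violations, and the variation.

Several ingredients come from earlier work.

- Choosing the discrete control so as to preserve $x-u$ at the mesh points is a device of Cao and Mordukhovich [3, 4]. It is also used in [5], and these three papers are the closest to ours.
- A sum of nodal velocity errors appears in the last step of the proof in [5], where it is deduced from the state estimate.
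- Colombo, Mordukhovich, and Nguyen [7, Lemma 3.2] used right-continuous representatives to obtain a polyhedral sweeping inclusion at every time.
- Bounding Euler errors by accumulated local oscillations is the idea behind averaged moduli; see Sendov and Popov [15] and Dontchev and Farkhi [9].

Section 2 lists the assumptions and some elementary inequalities. Section 3 proves the approximation theorem. Section 4 extends its convergence assertions to solutions without bounded variation. Section 5 gives an example showing that the orders of approximation of the trajectory are sharp, and Section 6 concludes.

## 2 Preliminaries and Standing Assumptions

We impose the following conditions, all of which follow from (H1)–(H4) of [5].

**(A1)** There is $L_f>0$ such that $\|f(x,a)-f(x',a')\|\le L_f(\|x-x'\|+\|a-a'\|)$ for all $x,x'\in\mathbb R^n$ and $a,a'\in\mathbb R^d$.

**(A2)** The functions $g_i$ are continuous, so that $C$ is closed, and the set $A$ is closed.

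**(A3)** The functions $\nu_i$ are Lipschitzian on $\mathbb R^n$ with a constant $L_\nu>0$.

The symbol $N_C(y)$ denotes the limiting normal cone, which is empty for $y\notin C$. Under the assumptions of [5] it equals the proximal normal cone. We use only two of its properties: $0\in N_C(y)$ for $y\in C$, and the graph of $N_C$ is closed when $C$ is closed [14, Proposition 6.6].

With a feasible solution we associate its *relative position* and *normal reaction*

$$
y(t):=x(t)-u(t),\qquad w(t):=f\big(x(t),a(t)\big)-\dot x(t).
$$

By continuity, $y(t)\in C$ and $u(t)\in U$ for all $t\in[0,T]$. For almost all $t$ we have

$$
w(t)\in N_C\big(y(t)\big),\qquad a(t)\in A. \tag{2.1}
$$

For $k\in\mathbb N$, put $h:=T/k$, $t_j:=jh$, and $I_j:=[t_j,t_{j+1})$. A *discrete solution* is a triple $(x^k,u^k,a^k)$ of the following form. The functions $x^k,u^k$ are the piecewise linear interpolants of nodal values $x_j,u_j$, starting from $x_0$ and $u_0=u(0)$. The function $a^k$ equals a constant $a_j\in A$ on each $I_j$. Finally,

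$$
-\frac{x_{j+1}-x_j}{h}\in F(x_j,u_j,a_j)\quad(0\le j<k),\qquad x_j-u_j\in C\quad(0\le j\le k). \tag{2.2}
$$

Step functions are extended to $t=T$ by their last value.

For a bounded measurable function $z$ on $[0,T)$, let $\operatorname{var}z$ be its total variation, and set

$$
[z]:=\sum_{j=0}^{k-1}\ \sup_{t\in I_j}\|z(t)\|.
$$

This is a norm depending on $k$. Let $Sz$ and $Pz$ be the step functions equal on $I_j$ to the sample $z(t_j)$ and to the mean $h^{-1}\int_{I_j}z$, respectively.

**Proposition 2.1.** *For every such function $z$, the following hold.*

**(a)** $\sup\|z\|\le[z]$, $\ \|z\|_{L^1}\le h[z]$, *and* $\|z\|_{L^2}\le\sqrt h\,[z]$.

**(b)** $[Pz]\le[z]$ *and* $\operatorname{var}Pz\le2[z]$.

**(c)** *Each of* $[Sz-z]$, $[Pz-z]$, *and* $\operatorname{var}Pz$ *is at most* $\operatorname{var}z$.

**Proof.** Assertion (a) follows from the definition and the inequality $\sum c_j^2\le(\sum c_j)^2$ for $c_j\ge0$. For (b), the norm of a mean does not exceed the supremum of the norm, and each value of $Pz$ enters at most two jumps. For (c), both $\|Sz-z\|$ and $\|Pz-z\|$ are bounded on $I_j$ by the variation of $z$ on $I_j$, while

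$$
\operatorname{var}Pz\le\frac1h\int_0^h\sum_{j=0}^{k-2}\|z(t_{j+1}+\theta)-z(t_j+\theta)\|\,d\theta\le\operatorname{var}z.\qquad\Box
$$

## 3 Strong Discrete Approximation via a Single Estimate

**Theorem 3.1.** *Assume* (A1)–(A3). *Let $(x,u,a,T)$ be a feasible solution, and let $\mu>0$ be such that*

$$
\max\{\operatorname{var}\dot x,\ \operatorname{var}\dot u,\ \operatorname{var}a\}\le\mu,\qquad
\Big\|\frac{u(T/k_0)-u(0)}{T/k_0}\Big\|\le\mu\ \text{ for some }k_0\in\mathbb N. \tag{3.1}
$$

*Put $K:=\mu e^{L_fT}$. Then for every $k\in\mathbb N$ there is a discrete solution $(x^k,u^k,a^k)$ with the following properties.*

**(i)** *On $[0,T]$ we have $\|x^k(t)-x(t)\|\le Kh$ and $\|u^k(t)-u(t)\|\le(K+\mu)h$. Moreover,*

$$
\|\dot x^k-\dot x\|_{L^2}\le K\sqrt h,\qquad \|\dot u^k-\dot u\|_{L^2}\le(K+\mu)\sqrt h,\qquad \|a^k-a\|_{L^2}\le\mu\sqrt h.
$$

**(ii)** *For any numbers $\delta_k,\mu_k^x>Kh$, all $i=1,\dots,s$, and all $j=0,\dots,k$,*

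$$
\nu_i\big(u^k(t_j)\big)<L_\nu\delta_k,\qquad \big(x^k(T),T\big)\in\big(\Xi_x+\mu^x_kB(0,1)\big)\times\Xi_T, \tag{3.2}
$$

*where $B(0,1)$ is the unit ball.*

**(iii)** *Both $\operatorname{var}\dot u^k$ and $\sup\|\dot u^k\|$ are at most $\mu+2K$.*

**Proof.** We proceed in three steps.

**Step 1:** *Constructing the discrete solution.* Replace $\dot x,\dot u,a$ on $[0,T)$ by their right limits. This changes at most countably many values and does not increase the variations. Now $w$ and $a$ are right-continuous, and $y$ is continuous. Every $t\in[0,T)$ is a limit from the right of times at which (2.1) holds. Since $A$ and the graph of $N_C$ are closed, (2.1) holds for *all* $t\in[0,T)$.

Apply the Euler method to the equation $\dot x=f(x,a(t))-w(t)$, starting from $x_0$, and move the set together with the state:

$$
a_j:=a(t_j),\qquad x_{j+1}:=x_j+h\big(f(x_j,a_j)-w(t_j)\big),\qquad u_j:=x_j-y(t_j). \tag{3.3}
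$$

The last formula is used for $j=k$ as well. Then $u_0=u(0)$ and $x_j-u_j=y(t_j)\in C$. For $j<k$ we also have $a_j\in A$ and $w(t_j)\in N_C(x_j-u_j)$. Hence (3.3) defines a discrete solution.

**Step 2:** *Estimating the velocity error.* Let $r:=\dot x^k-\dot x$ and $\sigma_j:=\sum_{l<j}\sup_{I_l}\|r\|$. Since $x^k(0)=x(0)$, we have $\|x_j-x(t_j)\|\le h\sigma_j$. For $t\in I_j$, the definition of $w$ gives

$$
r(t)=f(x_j,a_j)-f\big(x(t_j),a_j\big)+\dot x(t_j)-\dot x(t).
$$

Therefore $\sigma_{j+1}\le(1+L_fh)\sigma_j+\sup_{I_j}\|S\dot x-\dot x\|$. Iterating from $\sigma_0=0$ and using Proposition 2.1(c), we obtain

$$
[r]=\sigma_k\le(1+L_fh)^k\,[S\dot x-\dot x]\le K. \tag{3.4}
$$

**Step 3:** *Reading off the conclusions.* By (3.3),

$$
u_j-u(t_j)=x_j-x(t_j)=\int_0^{t_j}r(t)\,dt,\qquad\text{and hence}\qquad \dot u^k=P\dot u+Pr. \tag{3.5}
$$

Since also $a^k=Sa$, estimate (3.4) and Proposition 2.1(b,c) yield

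$$
[\dot x^k-\dot x]\le K,\qquad[\dot u^k-\dot u]\le\mu+K,\qquad[a^k-a]\le\mu,\qquad\operatorname{var}\dot u^k\le\mu+2K.
$$

The first three bounds give (i), by Proposition 2.1(a) and the equality of the initial values.

By (3.5), both $\|u_j-u(t_j)\|$ and $\|x^k(T)-x(T)\|$ are at most $Kh$. Together with (A3) and the feasibility of $(x,u,a,T)$, this gives (ii).

Finally, (3.1) says that the mean of $\dot u$ over $[0,T/k_0]$ has norm at most $\mu$. Every value of $\dot u$ lies within $\operatorname{var}\dot u\le\mu$ of that mean. Thus $\sup\|\dot u^k\|\le2\mu+K\le\mu+2K$ by (3.5), which completes (iii). $\Box$

**Remark 3.2.** Theorem 3.1 contains all of [5, Theorem 3.1].

- Its hypotheses follow from (H1)–(H4) and (3.6) of [5].
- The discrete inclusions and constraints [5, (3.7)–(3.9)] are given by (2.2), (3.2), and $a_j\in A$. One may take $\delta_k=\mu_k^x=2Kh\to0$. The particular values in [5, (3.20), (3.21)] also exceed $Kh$, so they are admissible too.
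- The uniform and $L^2$ convergence follow from (i).
- The bounds [5, (3.10)] on the variation and on the first and last slopes of $u^k$ follow from (iii). Indeed, the constant $\widetilde\mu$ of [5, (3.11)] satisfies
$$
\widetilde\mu\ge2e^{L_fT}(2L_f+1)(\mu+1)+\mu>2K+\mu.
$$

The formulation in [6, Theorem 5.2] is covered as well. It assumes the slope bounds only for large $k$ and asserts the rate $O(\sqrt h)$ for the velocities.

## 4 Discrete Approximations without Bounded Variation

This section is not needed for Theorem 3.1. For a general feasible solution, the values of $w$ and $a$ at the mesh points carry no information. We therefore sample at the points $t_j+\theta$ and choose the common shift $\theta$ by averaging. This is a classical way of approximating measurable functions by step functions, used for instance by Doob [10, Chapter IX].

**Theorem 4.1.** *Assume* (A1)–(A3), *and let $(x,u,a,T)$ be any feasible solution. Then there are discrete solutions such that $(x^k,u^k)\to(x,u)$ uniformly and $(\dot x^k,\dot u^k,a^k)\to(\dot x,\dot u,a)$ in $L^2$. They satisfy* (3.2) *with some positive numbers $\delta_k,\mu_k^x\to0$.*

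**Proof.** The averaging operator $P$ has norm one on $L^2$. Moreover, $Pz\to z$ in $L^2$ as $k\to\infty$ for each $z\in L^2$. This is clear for continuous $z$ and follows in general by density.

**Step 1:** *Choosing the shift.* Let $z:=(w,a)$, which belongs to $L^2$ by (A1). For $\theta\in(0,h)$, let $S_\theta z$ equal $z(t_j+\theta)$ on $I_j$. Then

$$
\frac1h\int_0^h\|S_\theta z-Pz\|_{L^2}^2\,d\theta=\sum_{j=0}^{k-1}\int_0^h\|z(t_j+\theta)-(Pz)(t_j)\|^2d\theta=\|z-Pz\|^2_{L^2}.
$$

Hence $\|S_\theta z-Pz\|_{L^2}\le\|z-Pz\|_{L^2}$ on a set of shifts of positive measure. Choose $\theta=\theta_k$ in this set so that (2.1) holds at $t_j+\theta$ for every $j<k$. Then

$$
\|S_\theta z-z\|_{L^2}\le2\|z-Pz\|_{L^2}\to0.
$$

**Step 2:** *Sampling the solution.* Extend $y$ by $y(t):=y(T)$ for $t>T$. Put $a^k:=S_\theta a$ and

$$
y_0:=y(0),\quad y_j:=y(t_j+\theta)\ \ (1\le j\le k),\qquad w_0:=0,\quad w_j:=w(t_j+\theta)\ \ (1\le j<k).
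$$

Then $y_j\in C$ for all $j$, while $a_j\in A$ and $w_j\in N_C(y_j)$ for $j<k$. Let $w^k$ be the step function with values $w_j$, and let $y^k$ be the piecewise linear interpolant of the $y_j$. By Step 1, $a^k\to a$ in $L^2$ and

$$
\|w^k-w\|_{L^2}\le\|S_\theta w-w\|_{L^2}+\|w\|_{L^2(0,h)}\to0.
$$

Furthermore, writing $\chi$ for a characteristic function, we have

$$
\dot y^k=P\big(\dot y(\cdot+\theta)+\chi_{[0,\theta]}\,\dot y\big).
$$

The function in parentheses tends to $\dot y$ in $L^2$, because $\theta\to0$ and translation is continuous in $L^2$. Thus $\dot y^k\to\dot y$ in $L^2$.

**Step 3:** *Applying the Euler method.* As in (3.3), the formulas

$$
x_{j+1}:=x_j+h\big(f(x_j,a_j)-w_j\big),\qquad u_j:=x_j-y_j
$$

define a discrete solution. By (A1), the error $r^k:=\dot x^k-\dot x$ satisfies, for almost all $t$,

$$
\|r^k(t)\|\le\rho_k(t)+L_f\int_0^t\|r^k(\tau)\|\,d\tau, \tag{4.1}
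$$

where $\rho_k:=\|w^k-w\|+L_f\|a^k-a\|+L_f\|Sx-x\|$ tends to zero in $L^2$. Gronwall's inequality [11] gives $\|r^k\|_{L^1}\le e^{L_fT}\|\rho_k\|_{L^1}\to0$. Substituting this into (4.1) shows that $r^k\to0$ in $L^2$.

Consequently $\dot u^k=\dot x^k-\dot y^k\to\dot u$ in $L^2$. Uniform convergence follows because the initial values agree. By (A3), conditions (3.2) hold with

$$
\delta_k=\mu_k^x:=h+\max_{t\in[0,T]}\big(\|x^k(t)-x(t)\|+\|u^k(t)-u(t)\|\big).\qquad\Box
$$

A uniform bound on $\operatorname{var}\dot u^k$ cannot be added to Theorem 4.1. By Helly's selection theorem, it would force $\dot u$ to have a representative of bounded variation.

## 5 A One-Dimensional Motion Model

Consider an agent who walks at unit speed toward a wall and stops there. Take $C=[0,\infty)$, $f\equiv-1$, $A=\{0\}$, $U=(-\infty,1]$, $x_0=1/2$, and $T=1$, with no endpoint constraints. The control $u\equiv0$ generates $x(t)=\max\{1/2-t,0\}$, and (3.1) holds with $\mu=1$. Let $k$ be odd, so that the contact time $1/2$ is the midpoint of a mesh interval.

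On the two halves of that interval, $\dot x$ equals $-1$ and $0$. At its left end, midpoint, and right end, $x$ equals $h/2$, $0$, and $0$. Hence every function $x^k$ that is affine on this interval satisfies

$$
\|\dot x^k-\dot x\|_{L^2}\ge\frac{\sqrt h}{2},\qquad\max_{t\in[0,1]}|x^k(t)-x(t)|\ge\frac h8.
$$

Thus both orders of approximation of $x$ in Theorem 3.1(i) are sharp.

The example also shows why the control $u$ must be perturbed. If $u^k\equiv0$, then (2.2) forces $x_{j+1}=x_j-h$ as long as $x_j>0$. This leads to $x_{(k+1)/2}=-h/2\notin C$, so no discrete solution has $u^k\equiv0$.

## 6 Conclusions and Future Research

Under the bounded variation assumptions of [5], strong discrete approximation of (1.1) reduces to the Euler estimate (3.4) and the identity (3.5). The set $C$ enters only through its closedness and the closed graph of its normal cone mapping. Shifted sampling gives the convergence assertions for all feasible solutions in $W^{1,2}\times W^{1,2}\times L^2$.

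The discrete optimization problems in [5] include the variation bound on $\dot u^k$ among their constraints. Theorem 4.1 alone therefore does not remove bounded variation from the optimality conditions of [5, 6]. Whether this can be done is a natural next question.
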